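# CONFIDENCE SETS FOR THE BANDWIDTH OF LARGE COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a $p\times p$ covariance matrix with bounded eigenvalues and bandwidth at most $p/2$, this paper determines the signal needed to place the bandwidth in a set of $\ell$ candidates, at a fixed confidence level, from $n$ observations. The signal is the mean square of the outermost nonzero subdiagonal, and $\ell$ is at most a small multiple of $p$. For sub-Gaussian vectors with no independence structure, and $\log n\le p^{1/4}$, the minimax signal has exact order
$$\frac1{n\ell}+\frac1{n^2}+\frac{\sqrt{\log(ep/\ell)}}{n\sqrt p}.$$
If linear projections have only $q\ge4$ bounded moments, the order is $1/(n\sqrt\ell)+n^{4/q-2}$. An example built from time-frequency shifts shows that the term $1/(n\sqrt\ell)$ persists for sub-exponential vectors. The sub-Gaussian rate rests on an inequality for orthonormal quadratic forms, which shows that few subdiagonals can be noisy.

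*Key words and phrases:* Banding, confidence set, covariance matrix, large $p$ small $n$, minimax lower bound, sub-Gaussian vector.

## 1. Introduction

When variables are ordered in time, space or frequency, a large covariance matrix is commonly estimated by banding or tapering (Bickel and Levina, 2008; Cai, Zhang and Zhou, 2010). The bandwidth then matters both as a tuning parameter and as the range of correlation in the data.

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent and identically distributed (i.i.d.) in $\mathbb R^p$, with unknown mean $\mu$ and covariance matrix $\Sigma=(\sigma_{ij})$. Put
$$h(k)=\frac1{p-k}\sum_{i=1}^{p-k}\sigma_{i,i+k}^2,\qquad K=\max\{k:h(k)>0\}.$$
Tests and selectors for the bandwidth $K$ include those of Cai and Jiang (2011), Qiu and Chen (2012, 2015), and Wang, Xu and Zheng (2023). Bien, Bunea and Xiao (2016) recover $K$ under sub-Gaussian marginals when $h(k)\gtrsim\log p/n$ throughout the band. Zhu et al. (2025) allow gaps in the band. They prove that a ridge ratio criterion is consistent for sub-Gaussian vectors when $h(K)\gg\{\log^5(p\vee n)/n\}^{1/2}$. Their Remark 2 gives a rate that improves with $p$, but it needs the standardized vector to have independent components.

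This leaves open how much of the benefit of a large dimension survives under sub-Gaussianity alone. To measure it, we allow a procedure to report $\ell$ candidates for $K$, in the spirit of model confidence sets (Hansen, Lunde and Nason, 2011). Ordinary selection is the case $\ell=1$. Suppose that $\Sigma$ has bounded eigenvalues, $1\le K\le p/2$, $\ell\le 2^{-13}p$ and $\log n\le p^{1/4}$. For large $n$ and $p$, we prove matching upper and lower bounds of the following orders.

| Linear projections of $\mathbf X_1$ | Required size of $h(K)$ |
|---|---|
| sub-Gaussian | $1/(n\ell)+1/n^2+\sqrt{\log(ep/\ell)}/(n\sqrt p)$ |
| sub-exponential, with $\ell\le n^{2-\eta}$ for a fixed $\eta>0$ | $1/(n\sqrt\ell)$ |
| $q\ge4$ bounded moments | $1/(n\sqrt\ell)+n^{4/q-2}$ |

The three classes agree at $\ell=1$ and separate polynomially as $\ell$ grows. For sub-Gaussian data with $p\le n^2$, a set of $\sqrt p$ candidates needs no more signal, up to a constant, than it does for Gaussian data. With four moments, even a positive fraction of all bandwidths gives no gain in order. By contrast, in operator norm estimation a fourth moment condition nearly reproduces sub-Gaussian performance (Mendelson and Zhivotovskiy, 2020). We know of no earlier minimax result on confidence sets for a covariance bandwidth.

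The upper bound uses the comparison theorem of Talagrand (1987), in the form given by van Handel (2025). Diakonikolas et al. (2024) earlier applied Talagrand's theorem to moments of sub-Gaussian vectors, to obtain sum-of-squares certificates. We also adapt the pairing argument of Buchholz (2001) for the noncommutative Khintchine inequality.

Section 2 constructs the confidence set and states its optimality. Section 3 treats heavier tails, Section 4 describes the least favourable distributions, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Criterion Construction

### 2.1. Motivation and construction

We work under the following signal condition.

**Assumption 1.** *$1\le K\le p/2$ and $h(K)\ge\delta$.*

Fix $\varepsilon\in(0,1/2)$. For a class $\mathcal P$ of distributions, let $\delta^*(\ell,\mathcal P)$ be the infimum of those $\delta$ for which there is a data-dependent set $\hat{\mathcal S}$, always of size at most $\ell$, such that
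$$P(K\in\hat{\mathcal S})\ge1-\varepsilon\quad\text{for every distribution in $\mathcal P$ satisfying Assumption 1.}$$

Without independence, the entries of a sample subdiagonal can move together, so averaging along it need not reduce the noise. We show that this happens on only a few subdiagonals. A confidence set can afford to include those few, and can therefore use a much lower threshold than a point estimator.

The vectors $\xi_a=(\mathbf X_{2a}-\mathbf X_{2a-1})/\sqrt2$ have mean zero and covariance $\Sigma$. We write $\xi$ for a generic copy. For $1\le k\le p/2$, define
$$Y_k(x)=p^{-1/2}(x_ix_{i+k})_{1\le i\le p-k},\qquad \theta_k=EY_k(\xi),\qquad \Gamma_k=EY_k(\xi)Y_k(\xi)^\top .$$
Then $\|\theta_k\|^2=(1-k/p)h(k)$. Take $2J$ disjoint groups $I_1,\dots,I_{2J}$ of the $\xi_a$, each of size $m=\lfloor n/(4J)\rfloor$, where $J\ge8$ is a constant. Let
$$T_{kj}=\Big\langle\sum_{a\in I_{2j-1}}Y_k(\xi_a),\ \sum_{a\in I_{2j}}Y_k(\xi_a)\Big\rangle,\qquad 1\le j\le J,$$
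and let $\tilde h(k)$ be the eighth largest of the numbers $|T_{kj}|/m^2$. Given a threshold $c_n$, report
$$\hat{\mathcal S}=\text{the $\ell$ largest elements of }\{1\le k\le p/2:\tilde h(k)\ge c_n\},\tag{2.1}$$
or all the elements if there are fewer than $\ell$.

### 2.2. Asymptotic properties

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_{L_q}=(E|Z|^q)^{1/q}$. Fix $\kappa\ge2$. The positive constants $c$, $C$ and $n_0$, and those implied by $\asymp$, depend only on $\kappa$ and $\varepsilon$ unless stated otherwise.

**Assumption 2.** *$\min(n,p)\ge n_0$, $\log n\le p^{1/4}$, and $1\le\ell\le2^{-13}p$.*

**Assumption 3.** *$\|u^\top(\mathbf X_1-\mu)\|_{L_q}\le\kappa\sqrt q$ for all unit vectors $u$ and all $q\ge1$.*

Denote the class in Assumption 3 by $\mathcal P_{\psi_2}$.

**Remark 1.** Up to the value of $\kappa$, Assumption 3 follows from Assumption 3 of Zhu et al. (2025) together with a bound on $\|\Sigma\|$. They do not impose that bound, and our upper bounds need it. The distributions in our sub-Gaussian lower bound satisfy their assumption with $K_z=1$, so the lower bound applies to their model as it stands.

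The first theorem does not involve banding.

**Theorem 1.** *Let Assumption 3 hold and $p\ge3$. If the $p\times p$ matrices $A_1,\dots,A_r$ are orthonormal in the Frobenius inner product, then*
$$\sum_{i=1}^rE(\xi^\top A_i\xi)^2\le C(p+r)\,\frac{\log p}{1+|\log(r/p)|}.$$

A single term can have order $p$. The theorem says, for instance, that $p^{3/4}$ terms together still have order at most $p$.

**Corollary 1.** *Under Assumption 3 and for $p\ge n_0$, every set $\mathcal L$ of $L$ lags in $[1,p/2]$ satisfies*
$$\sum_{k\in\mathcal L}\|\Gamma_k\|_F\le C\Big(1+\frac L{\sqrt p}\Big).$$
*If $L\le p^{3/4}$, then also $\sum_{k\in\mathcal L}\|\Gamma_k\|\le C$.*

For $k>K$, the standard deviation of $T_{kj}/m^2$ is $\|\Gamma_k\|_F/m$. The $\ell$th noisiest of these lags therefore has noise of order at most $1/(n\ell)+1/(n\sqrt p)$. Set
$$s=\log(ep/\ell),\qquad \Delta=\frac1{n\ell}+\frac1{n^2}+\frac{\sqrt s}{n\sqrt p}.$$

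**Theorem 2.** *Under Assumptions 1–3 with $\delta\ge C\Delta$, the set (2.1), tuned as in Section 2.3, satisfies $P(K\in\hat{\mathcal S})\ge1-\varepsilon$.*

No other procedure improves on this order.

**Theorem 3.** *Under Assumption 2, $\delta^*(\ell,\mathcal P_{\psi_2})\ge c\Delta$. Hence $\delta^*(\ell,\mathcal P_{\psi_2})\asymp\Delta$. The lower bound $c\sqrt s/(n\sqrt p)$ holds already for the Gaussian members of $\mathcal P_{\psi_2}$.*

**Remark 2.** Suppose that $p/\log p\ge n^2$. When $\delta\ge C/n^2$, the smallest valid confidence set has size of order $1+1/(n\delta)$, whatever the dimension. When $\delta\le c/n^2$, it has size of order $p$. A constant change in the signal thus moves the size from order $n$ to order $p$.

### 2.3. Tuning parameter selection

Let $c_1$ be the absolute constant in Lemma 2 below. Choose $J$ so that a binomial$(J,c_1)$ variable is at least $8$ with probability at least $1-\varepsilon/2$. Then take
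$$c_n=C_*\Big(\frac1{m\ell}+\frac1{m^2}+\frac{\sqrt s}{m\sqrt p}\Big),\tag{2.2}$$
with $C_*$ sufficiently large in terms of $\kappa$ and $\varepsilon$. The procedure needs a bound on $\kappa$, but does not need $\delta$. The constants, including the number eight, are chosen for the proofs and are not optimized.

## 3. Application to Heavier Tails

For fixed $q\ge4$, let $\mathcal P_{L_q}$ be the class in which the inequality of Assumption 3 is required only for that $q$.

**Theorem 4.** *Under Assumption 2, with constants that may also depend on $q$,*
$$\delta^*(\ell,\mathcal P_{L_q})\asymp\frac1{n\sqrt\ell}+n^{4/q-2}.$$
*The set (2.1) with $c_n=C_*/(m\sqrt\ell)$ attains this order.*

The exponent of $\ell$ does not improve as $q$ grows. The next result shows that stronger tail conditions also fall short. For $1\le\alpha\le2$, let $\mathcal P_{\psi_\alpha}$ be the class obtained by replacing $\sqrt q$ with $q^{1/\alpha}$ in Assumption 3.

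**Theorem 5.** *Under Assumption 2, for every $\alpha\in[1,2]$,*
$$\delta^*(\ell,\mathcal P_{\psi_\alpha})\ge\frac{c}{n\,\ell^{3/2-1/\alpha}}.$$
*If also $\ell\le n^{2-\eta}$ for a fixed $\eta>0$, then $\delta^*(\ell,\mathcal P_{\psi_1})\asymp1/(n\sqrt\ell)$, with constants that may depend on $\eta$.*

For $\ell\le\min\{n,\sqrt{p/\log p}\}$, this lower bound has order $\ell^{1/\alpha-1/2}\Delta$. Hence no procedure attains the rate $\Delta$ on $\mathcal P_{\psi_\alpha}$ for any $\alpha<2$.

## 4. Least Favourable Examples

Each term of $\Delta$ comes from one family of Gaussian mixtures. For $p/4<k\le p/2$ and signs $z_i=\pm1$, put
$$\Sigma_{k,z}(\rho)=I+\rho\sum_{1\le i\le p/4}z_i\,(e_ie_{i+k}^\top+e_{i+k}e_i^\top).$$
The pairs $\{i,i+k\}$ in this sum are disjoint.

**Example 1.** Draw uniform independent signs $z$ once, and sample from $N\{0,\Sigma_{k,z}(\rho)\}$ with $\rho^2=c\sqrt s/(n\sqrt p)$. Random signs are a standard device in covariance testing; see Cai and Ma (2013).

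**Example 2.** With all $z_i=1$, sample from
$$\Big(1-\frac1{4n}\Big)N(0,I)+\frac1{4n}N\{0,\tau\Sigma_{k,z}(1/2)\}.$$
Take $\tau=1$ for $\mathcal P_{\psi_\alpha}$ and $\tau=n^{2/q}$ for $\mathcal P_{L_q}$. Hiding a signal in a rare component goes back to Bahadur and Savage (1956).

**Example 3.** Let $d=32\lceil\sqrt\ell\rceil$ and $r=\lceil d^{2-2/\alpha}/2\rceil$, so that $d^2\le p/2$ and $r\le d/2$. Suppose that $rd\le n$. With $\omega=\exp(2\pi\sqrt{-1}/d)$, define the time-frequency shifts on $\mathbb C^d$ by
$$(W_{ij}w)_t=\omega^{jt}w_{t-i},$$
where indices are taken modulo $d$.

For an orthogonal projection $\Pi$ of rank $r$ on $\mathbb C^d$, let $D(\Pi)$ be the $d^2\times d^2$ matrix
$$D(\Pi)_{(i,j),(i',j')}=r^{-1}\operatorname{Re}\operatorname{tr}(\Pi W_{ij}^*W_{i'j'}),\qquad0\le i,j,i',j'<d,$$
with $(i,j)$ placed in position $id+j+1$. It is the real part of a Gram matrix, so it is positive semidefinite. Let $\mathbf D(\Pi)$ be the $p\times p$ block diagonal matrix with $\lfloor p/d^2\rfloor$ copies of $D(\Pi)$, padded with zeros.

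For integers $a,b\in(5d/8,3d/4]$, put $H=(W_{ab}+W_{ab}^*)/2$ and $\gamma=\sqrt{d/(nr)}$. Independently for each observation, draw $\Pi$ with density $1+\gamma\operatorname{tr}(\Pi H)$ relative to the uniform law. Then draw
$$\mathbf X\mid\Pi\sim N\{0,\,I+\zeta\mathbf D(\Pi)\},$$
where $\zeta>0$ is a small constant. The resulting covariance has bandwidth $ad+b$ and signal at least of order $1/(nrd)$.

The rank $r$ controls the tails. Rank one gives sub-exponential data, and rank $d/2$ gives sub-Gaussian data.

## 5. Conclusion

Under a bounded spectrum and Assumptions 1 and 2, we have found the signal needed for a bandwidth confidence set, up to constants, for sub-Gaussian data and for every fixed number $q\ge4$ of moments. Exact selection has the same rate in all these classes. The advantage of sub-Gaussian tails appears once several candidates may be reported. For $1<\alpha<2$, we do not know whether the exponent in Theorem 5 is sharp. Unbounded spectra and precision matrices are not treated here.

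## Supplementary Material

Write $\Lambda=\log p$ and $v_k=\|\Gamma_k\|_F$. Throughout, $G$ is a standard Gaussian vector.

### S1. Results used

**(F1)** (van Handel, 2025, Theorem 1.1.) Suppose that $Z$ is centered and $P(|u^\top Z|>t)\le2e^{-t^2/2}$ for all unit $u$ and $t\ge0$. Then $EF(Z)\le EF(CG)$ for every convex $F$, with $C$ absolute. After rescaling, this applies to $\xi$ under Assumption 3.

**(F2)** (Montgomery-Smith, 1993.) Partial sums $U_j$ of i.i.d. variables satisfy
$$P\Big(\max_{j\le m}|U_j|>t\Big)\le9P(|U_m|>t/30).$$

**(F3)** (Giné, Latała and Zinn, 2000, Theorem 3.2.) Let $f$ be a symmetric kernel with $Ef(x,\xi)=0$, and let $\|f\|_{\rm op}$ be its norm as an integral operator on $L_2$. For independent copies $\xi_a,\xi_b'$, $1\le a,b\le m$, put $f_{ab}=f(\xi_a,\xi_b')$. Then, for $s\ge2$,
$$\Big\|\sum_{a,b}f_{ab}\Big\|_{L_s}\le C\Big\{\sqrt s\,m\|f_{11}\|_{L_2}+sm\|f\|_{\rm op}+s^{3/2}\sqrt m\,\big\|\max_aE(f_{a1}^2\mid\xi_a)^{1/2}\big\|_{L_s}+s^2\big\|\max_{a,b}|f_{ab}|\big\|_{L_s}\Big\}.$$
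The inequality passes from bounded kernels to kernels in $L_s$ by truncation and recentering.

### S2. Proofs of Theorem 1 and Corollary 1

**Lemma 1.** *Let $M=\sum_iG_iM_i$ have at most $p^2$ columns, where $p\ge3$ and the $M_i$ are deterministic. If $\|EM^\top M\|\le1$ and $\|EMM^\top\|\le\eta\le1$, then*
$$(E\|M\|^4)^{1/2}\le C\{1+\Lambda/\log(e/\eta)\}.$$

*Proof.* By Wick's formula, $E(M^\top M)^j$ is a sum over the pairings of its $2j$ factors. Read the factors from right to left. Say that a factor *opens* if its partner comes later, and *closes* otherwise.

The term of a pairing is a composition of linear maps, each tensored with the identity on the other open indices. An opening $M$ acts by $w\mapsto(M_iw)_i$, which has norm at most $1$. A closing $M$ acts by $(w_i)_i\mapsto\sum_iM_iw_i$, which has norm at most $\sqrt\eta$. Likewise, an opening $M^\top$ has norm at most $\sqrt\eta$, and a closing $M^\top$ has norm at most $1$.

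Suppose that exactly $t$ of the factors $M^\top$ open. Since $j$ factors open in all, exactly $t$ of the factors $M$ close. The term therefore has norm at most $\eta^t$. The factors alternate, so at most $2t+1$ indices are open at any stage. Hence each opening and closing pattern with this $t$ comes from at most $(2t+1)^j$ pairings. There are at most $4^j$ patterns, and so
$$E\|M\|^{2j}\le E\operatorname{tr}(M^\top M)^j\le p^24^j\max_{0\le t\le j}(2t+1)^j\eta^t.$$
Take $j=\lceil\Lambda\rceil\ge2$ and extract the $j$th root. To finish, note that $(2t+1)\eta^{t/j}\le1+2j\min\{1,1/\log(1/\eta)\}$. $\square$

*Proof of Theorem 1.* Let $U=\sum_iA_iA_i^\top+(r/p)I$, which has trace $2r$. Let $M(x)$ be the $r\times p$ matrix with rows $(U^{-1/2}A_ix)^\top$. Then
$$\sum_i(\xi^\top A_i\xi)^2=\|M(\xi)U^{1/2}\xi\|^2\le\|M(\xi)\|^2\,\xi^\top U\xi.$$
Minkowski's inequality gives $\|\xi^\top U\xi\|_{L_2}\le Cr$. The map $x\mapsto\|M(x)\|^4$ is convex. By the Cauchy–Schwarz inequality and (F1), the expectation of the display is at most $Cr\{E\|M(G)\|^4\}^{1/2}$.

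We have
$$EM(G)^\top M(G)=U^{-1/2}\Big(\sum_iA_iA_i^\top\Big)U^{-1/2}\preceq I.$$
For a unit vector $w\in\mathbb R^r$, orthonormality gives
$$E\|M(G)^\top w\|^2=\Big\|U^{-1/2}\sum_iw_iA_i\Big\|_F^2\le p/r.$$
Apply Lemma 1 to $M(G)$ if $r\ge p$, and to $\sqrt{r/p}\,M(G)^\top$ if $r<p$. Since $1\le r\le p^2$, we have $|\log(r/p)|\le\Lambda$, and the result follows. $\square$

*Proof of Corollary 1.* Pool the eigenvalues of all the $\Gamma_k$ as $\lambda_1\ge\lambda_2\ge\cdots$. Place each vector of an orthonormal eigenbasis of $\Gamma_k$ on the $k$th superdiagonal of an otherwise zero matrix. This gives orthonormal matrices with $E(\xi^\top A_i\xi)^2=p\lambda_i$. By Theorem 1,
$$\sum_{i\le p^{3/4}}\lambda_i\le C,\qquad\lambda_i\le C\Lambda\Big(\frac1i+\frac1p\Big)\ \text{ for all }i,\qquad\lambda_i\le\frac Cp\ \text{ for }i>p^{5/4}.$$
The first inequality proves the operator norm claim.

For the Frobenius norm, split each $\Gamma_k$ according to the three ranges of $i$ separated by $p^{3/4}$ and $p^{5/4}$. The first range contributes at most $C$ to $\sum_{k\in\mathcal L}v_k$, and the last at most $CL/\sqrt p$. In the middle range, $\sum\lambda_i^2\le C\Lambda^2p^{-3/4}\le Cp^{-1/2}$. Its contribution is therefore at most $C(L/\sqrt p)^{1/2}\le C(1+L/\sqrt p)$. $\square$

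### S3. Proofs of the upper bounds

The true lag may itself be noisy, in which case its statistic does not concentrate. We use anti-concentration instead.

**Lemma 2.** *Let $S$ and $S'$ be independent sums of $m\ge2$ independent copies of a random vector $Y$ with mean $\theta$. Suppose that, for some $b>0$,*
$$E\|Y\|1\{\|Y\|>b\}\le b/m\qquad\text{and}\qquad m\|\theta\|\ge4b.$$
*Then $P(|\langle S,S'\rangle|\ge c_1m^2\|\theta\|^2)\ge c_1$ for an absolute constant $c_1>0$.*

*Proof.* All $2m$ summands have norm at most $b$ with probability at least $(1-1/m)^{2m}\ge1/16$. Given this event they are i.i.d., and their mean has norm at least $\|\theta\|-b/m\ge\|\theta\|/2$. After rescaling, we may thus assume that $\|Y\|\le1$ and $B:=m^2\|\theta\|^2\ge4$.

For a sum $U$ of $m$ independent copies of a vector $Z$, centering and expanding gives
$$E\|U\|^4\le C\{(E\|U\|^2)^2+mE\|Z\|^4\},\qquad mE\|Z\|^2\le E\|U\|^2.\tag{S.1}$$
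This holds for any Euclidean seminorm. Define $|y|_*^2=E\langle y,S\rangle^2$. By (S.1),
$$E\langle y,S'\rangle^4\le C(|y|_*^4+|y|_*^2)\qquad\text{when }\|y\|\le1.\tag{S.2}$$

Suppose first that $P(|Y|_*>B)>1/m$. With probability at least $1-e^{-1}$, some summand $y$ of $S$ has $|y|_*>B$. For the first such summand, (S.2) and the Paley–Zygmund inequality give $|\langle y,S'\rangle|>B/2$ with conditional probability at least $c$. Some partial sum of $\langle S,S'\rangle$ then exceeds $B/4$ in absolute value. Applying (F2) conditionally on $S'$ proves the claim.

Otherwise, condition on all $2m$ summands satisfying $|Y|_*\le B$, an event of probability at least $1/16$. The norm of the mean again falls by at most half. Recompute $|\cdot|_*$ under the conditional law. It grows by at most a factor $(1-1/m)^{-m/2}\le2$, so now $|Y|_*\le2B$.

Under this law, put $V^2=E\langle S,S'\rangle^2=E|S'|_*^2$. Then $V\ge E\langle S,S'\rangle\ge B/4\ge1$. Apply (S.1) conditionally on $S'$, and then use (S.1) and (S.2) again:
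$$\begin{aligned}E\langle S,S'\rangle^4&\le C\{E|S'|_*^4+mE\langle Y,S'\rangle^4\}\\&\le C\{V^4+mE(|Y|_*^4+|Y|_*^2)\}\le C\{V^4+(4B^2+1)V^2\}\le CV^4.\end{aligned}$$
The Paley–Zygmund inequality completes the proof. $\square$

Let $R(x)=(p^{-1}\sum_ix_i^4)^{1/2}$, so that $\|Y_k(x)\|\le R(x)$ for every $k$. Under Assumption 3, (F1) and Gaussian concentration of the $\ell_4$ norm give $\|R(\xi)\|_{L_{\sqrt p}}\le b/e$ for a constant $b$. With Assumption 2, it follows that
$$ER(\xi)1\{R(\xi)>b\}\le be^{-\sqrt p},\qquad\Big\|\max_{a\le2m}R(\xi_a)\Big\|_{L_{\sqrt p}}\le b.\tag{S.3}$$

Near the signal level $1/n^2$, a single pair of observations can affect the statistic. The next lemma controls such pairs. Put
$$g_k(x,y)=\langle Y_k(x),Y_k(y)\rangle,\qquad N=\lceil\exp(p^{1/3})\rceil,$$
$$\mathcal E_k=\{x:P(|g_k(x,\xi)|>\Lambda^{-2})>1/N\},\qquad\pi_k=P(\xi\in\mathcal E_k).$$

**Lemma 3.** *Under Assumptions 2 and 3, $\sum_k\pi_k\le C\Lambda^4$.*

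*Proof.* Take further independent copies $\xi_1',\dots,\xi_N'$. Let $\nu$ count the lags with $\max_a|g_k(\xi,\xi_a')|>\Lambda^{-2}$. Then $E\nu\ge(1-e^{-1})\sum_k\pi_k$.

By (S.3), all $R(\xi_a')$ are at most $b$, except with probability at most $1/p$. Condition on copies with this property. If $\nu\ge L$, then $\xi^\top A\xi>L\Lambda^{-2}\sqrt p$ for some matrix $A$ that carries vectors $\pm Y_k(\xi'_{a_k})$ on $L$ distinct superdiagonals $k$ and is zero elsewhere. There are at most $(2pN)^L$ such matrices, and each has $\|A\|_F\le b\sqrt L$.

Let $\bar A$ be the matrix absolute value of $(A+A^\top)/2$. Then $\xi^\top A\xi\le\xi^\top\bar A\xi$, and (F1) gives
$$\|\xi^\top\bar A\xi\|_{L_{\sqrt p}}\le C(\operatorname{tr}\bar A+\sqrt p\,\|\bar A\|)\le C\sqrt{pL}.$$
Take $L=\lceil C'\Lambda^4\rceil$ with $C'$ large. By Markov's inequality, the conditional probability of $\nu\ge L$ is at most $(2pN)^Le^{-\sqrt p}\le1/p$. Since $\nu\le p$, we obtain $E\nu\le L+2$. $\square$

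*Proof of Theorem 2.* Put $t=m^2c_n$ and $\beta_k=P(|T_{k1}|\ge t)$. It suffices to show that
$$\beta_K\ge c_1,\qquad\binom J8\sum_{K<k\le p/2}\beta_k^8\le\frac{\varepsilon\ell}2.\tag{S.4}$$
The first inequality and the choice of $J$ give $\tilde h(K)\ge c_n$ with probability at least $1-\varepsilon/2$. By the second and Markov's inequality, fewer than $\ell$ larger lags pass the threshold with probability at least $1-\varepsilon/2$.

Once $C_*$ is fixed, the first inequality follows from Lemma 2, (S.3) and $\|\theta_K\|^2\ge\delta/2$, provided that $\delta/\Delta$ is large enough. We prove the second, with constants $C$ that do not depend on $C_*$. Note that
$$t/C_*=1+m/\ell+m\sqrt{s/p},\qquad2\le s\le2\Lambda.$$
Call a lag $k>K$ *regular* if
$$v_k\le Cp^{-1/2}\qquad\text{and}\qquad\max(\|\Gamma_k\|,\pi_k)\le p^{-1/2}\Lambda^{-3}.$$
By Corollary 1 and Lemma 3, at most $C\sqrt p\,\Lambda^7$ lags are irregular.

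*Irregular lags.* Since $\theta_k=0$, Chebyshev's inequality gives $\beta_k^{1/2}\le mv_k/t$. By Corollary 1, the $i$th largest $v_k$ is at most $C(1/i+1/\sqrt p)$. For the corresponding lag,
$$\beta_k^{1/2}\le\min\Big(1,\frac{C\ell}{C_*i}\Big)+\varrho,\qquad\varrho=\frac C{C_*}\min\Big(\frac\ell{\sqrt p},\frac1{\sqrt s}\Big).$$
As $\sum_i\min(1,y/i)^2\le Cy$ for all $y>0$, the irregular lags contribute at most
$$C\ell/C_*+C\sqrt p\,\Lambda^7\varrho^{16}$$
to $\sum\beta_k^8$. If $\ell\le p^{3/4}$, then $s\ge\Lambda/4$ and $\varrho^{16}\le(C/C_*)\ell p^{-1/2}\Lambda^{-15/2}$. If $\ell>p^{3/4}$, then $\sqrt p\,\Lambda^7\le C\ell$ and $\varrho^{16}\le C/C_*$. In both cases the contribution is at most $C\ell/C_*$.

*Regular lags when $t/C_*\ge\Lambda^2$.* The kernel $g_k$ has $L_2$ norm $v_k$ and operator norm $\|\Gamma_k\|$. Also $Eg_k(x,\xi)^2\le\|\Gamma_k\|R(x)^2$. By (S.3), the first three terms of (F3) are at most
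$$C\{m\sqrt{s/p}+m/\sqrt p+(m/\sqrt p)^{1/2}\}\le Ct/C_*.\tag{S.5}$$
The last term is at most $Cs^2\le Ct/C_*$. Hence $\beta_k\le(C/C_*)^s$. Since $pe^{-s}=\ell/e$, these lags contribute at most $C\ell/C_*$ when $C_*$ is large.

*Regular lags when $t/C_*<\Lambda^2$.* Now $m\le\Lambda^2\min(\ell,\sqrt p)$, so $m\pi_k\le1/\Lambda$. Define
$$w=EY_k(\xi)1\{\xi\in\mathcal E_k\},\qquad Z(x)=Y_k(x)1\{x\in\mathcal E_k\}-w,$$
$$f(x,y)=g_k(x,y)-\langle Z(x),Z(y)\rangle.$$
By (S.3), $\|w\|\le b(\pi_k+e^{-\sqrt p})\le2bp^{-1/2}\Lambda^{-3}$. In particular, $m\|w\|\le1$ for large $p$.

We have $Ef(x,\xi)=0$, $EZZ^\top\preceq\Gamma_k$ and $\|Z(x)\|\le R(x)+1$. Thus (S.5) also bounds the first three terms of (F3) for $f$. For the last term, use
$$|f(x,y)|\le|g_k(x,y)|\,1\{x\notin\mathcal E_k\text{ or }y\notin\mathcal E_k\}+\{R(x)+R(y)\}\|w\|+\|w\|^2.$$
At an independent pair, the first summand exceeds $\Lambda^{-2}$ with probability at most $2/N$. By (S.3) and the Cauchy–Schwarz inequality,
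$$\big\|\max|f_{ab}|\big\|_{L_s}\le\Lambda^{-2}+C(2m^2/N)^{1/(2s)}+C\|w\|\le C\Lambda^{-2}.$$
Therefore $\|\sum f_{ab}\|_{L_s}\le Ct/C_*$.

If none of the $2m$ observations lies in $\mathcal E_k$, then $T_{k1}=\sum f_{ab}+m^2\|w\|^2$. It follows that $\beta_k\le(C/C_*)^s+2m\pi_k$. By Lemma 3,
$$\sum_{k\text{ regular}}(m\pi_k)^8\le\Lambda^{-7}m\sum_k\pi_k\le C\ell/\Lambda.$$

Altogether, $\sum_{k>K}\beta_k^8\le C\ell(1/C_*+1/\Lambda)$. Taking $C_*$ and $n_0$ large proves (S.4). $\square$

*Proof of the upper bound in Theorem 4.* We again verify (S.4). Minkowski's inequality in $L_{q/4}$ gives $E\|Y_K(\xi)\|^{q/2}\le C$. Hence Lemma 2 applies with $b=Cm^{2/q}$. It gives $\beta_K\ge c_1$ once $h(K)\ge C(c_n+m^{4/q-2})$.

The matrices $p\Gamma_k$ are disjoint principal submatrices of $E(\xi\otimes\xi)(\xi\otimes\xi)^\top$. The squared Frobenius norm of that matrix is
$$E\langle\xi,\xi'\rangle^4\le CE\|\xi\|^4\le Cp^2.$$
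Thus $\sum_kv_k^2\le C$. With $t=C_*m/\sqrt\ell$, Chebyshev's inequality gives $\sum_{k>K}\beta_k\le C\ell/C_*^2$. $\square$

### S4. Proofs of the lower bounds

Let $\mathcal K$ be a set of bandwidths. For $k\in\mathcal K$, let $Q_k$ be a mixture of sample laws from $\mathcal P$ that have bandwidth $k$ and $h(k)\ge\delta$. For any law $Q_0$ and any set $\hat{\mathcal S}$ of size at most $\ell$,
$$\sum_{k\in\mathcal K}Q_0(k\in\hat{\mathcal S})\le\ell.$$
Consequently, the average of $Q_k(k\in\hat{\mathcal S})$ is at most $1/2$ if
$$\max_k\int\Big(\frac{dQ_k}{dQ_0}\Big)^2dQ_0\le\frac{|\mathcal K|}{4\ell}\qquad\text{or}\qquad\max_k{\rm TV}(Q_k,Q_0)+\frac\ell{|\mathcal K|}\le\frac12.\tag{S.6}$$
The first case uses the Cauchy–Schwarz inequality. Either condition implies $\delta^*(\ell,\mathcal P)\ge\delta$.

**Analysis of Example 1.** Take $Q_0=N(0,I)^{\otimes n}$. Consider the likelihood ratios of standard bivariate normal laws with correlations $\rho$ and $\rho'$, relative to independence. Their product has mean $(1-\rho\rho')^{-1}$. For small $c$ we have $n\rho^2\le1/2$, and so
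$$\int\Big(\frac{dQ_k}{dQ_0}\Big)^2dQ_0=\Big\{\frac{(1-\rho^2)^{-n}+(1+\rho^2)^{-n}}2\Big\}^{\lfloor p/4\rfloor}\le e^{Cpn^2\rho^4}\le e^{s/2}.$$
Since $|\mathcal K|\ge p/5$ and $\ell\le2^{-13}p$, (S.6) holds. The component laws are Gaussian members of $\mathcal P_{\psi_2}$, and $h(k)\ge\rho^2/5$. This gives the lower bound $c\sqrt s/(n\sqrt p)$.

**Analysis of Example 2.** With the same $Q_0$, we have ${\rm TV}(Q_k,Q_0)\le1/4$, so (S.6) holds. The bandwidth is $k$, and $h(k)\ge c\tau^2/n^2$. If $\tau=1$, both components have covariance at most $3I/2$, so the law lies in $\mathcal P_{\psi_2}$. If $\tau=n^{2/q}$, then for unit $u$,
$$E|u^\top\mathbf X|^q\le q^{q/2}\{1+(3/2)^{q/2}/4\}\le(2\sqrt q)^q.$$
This gives the lower bounds $c/n^2$ for every $\mathcal P_{\psi_\alpha}$ and $cn^{4/q-2}$ for $\mathcal P_{L_q}$.

**Analysis of Example 3.** The shifts are unitary, and direct calculation gives
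$$W_{ij}^*W_{i'j'}=\omega^{i(j'-j)}W_{i'-i,\,j'-j},\qquad\operatorname{tr}W_{ij}=d\,1\{(i,j)\equiv(0,0)\}.\tag{S.7}$$
In particular, $\operatorname{tr}H=0$ and $\|H\|\le1$. Since $|\gamma\operatorname{tr}(\Pi H)|\le\gamma r\le1$, the density of $\Pi$ is well defined and at most $2$.

Let $E_0$ denote expectation under the uniform law of $\Pi$. By unitary invariance, $\Pi-(r/d)I$ is centered and isotropic in the space of traceless Hermitian matrices, which has dimension $d^2-1$. Its squared Frobenius norm is $r(d-r)/d$. Therefore
$$E_0\{\operatorname{tr}(\Pi H)\Pi\}=\lambda H,\qquad\lambda=\frac{r(d-r)}{d(d^2-1)}\in\Big[\frac r{2d^2},\frac r{d^2}\Big].\tag{S.8}$$

*Bandwidth and signal.* By (S.8), $E\Pi=(r/d)I+\gamma\lambda H$. By (S.7), an off-diagonal entry of $ED(\Pi)$ vanishes unless $(i'-i,j'-j)\equiv\pm(a,b)$ modulo $d$. As $a,b>d/2$, the largest lag allowed by this condition is $k=ad+b$. It occurs when $i'=i+a$ and $j'=j+b$. The corresponding entries of $\Sigma$ are
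$$\frac{\zeta\gamma\lambda d}{2r}\cos(2\pi ib/d),\qquad0\le i<d-a,\quad0\le j<d-b.$$
For $\vartheta=2\pi b/d\in(5\pi/4,3\pi/2]$ and any $x$,
$$\cos^2x+\cos^2(x+\vartheta)\ge1-|\cos\vartheta|\ge1-2^{-1/2}.$$
Both index ranges have length at least $d/4$, so the squared cosines sum to at least $cd^2$ in each block. Hence the bandwidth is exactly $k<d^2\le p/2$, and
$$h(k)\ge c\Big(\frac{\zeta\gamma\lambda d}r\Big)^2\ge\frac{c\zeta^2}{nrd}\ge\frac{c\zeta^2}{n\,\ell^{3/2-1/\alpha}}.\tag{S.9}$$
Distinct pairs $(a,b)$ give distinct bandwidths, so $|\mathcal K|=d^2/64\ge16\ell$.

*Indistinguishability.* Let $Q_0$ be the sample law when $\Pi$ is uniform. Revealing the $n$ projections can only increase the second moment of the likelihood ratio. By (S.8), that moment is at most
$$(1+\gamma^2\lambda\operatorname{tr}H^2)^n\le(1+1/n)^n<4.$$
Thus (S.6) holds.

*Tails.* Fix a unit vector $u\in\mathbb R^p$ and put $V=u^\top\mathbf D(\Pi)u$. A block with coefficients $u_{ij}$ contributes $r^{-1}\operatorname{tr}(\Pi F^*F)$, where $F=\sum u_{ij}W_{ij}$ and $\|F\|_F^2=d\sum u_{ij}^2$. Hence $V=r^{-1}\operatorname{tr}(\Pi B)$ for some $B\succeq0$ with $\operatorname{tr}B\le d$.

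Under the uniform law, $w^*\Pi w$ is beta$(r,d-r)$ for each unit $w\in\mathbb C^d$. Its $j$th moment is
$$\prod_{i=0}^{j-1}\frac{r+i}{d+i}\le\min\Big(1,\frac{r+j}d\Big)^j.$$
Diagonalize $B$, apply Minkowski's inequality, and use the density bound $2$. For integers $j\ge1$, this yields
$$\|V\|_{L_j}\le2+\frac{2\min(j,d)}r\le6j^{2/\alpha-1},$$
because $\min(j,d)\le j^{2/\alpha-1}d^{2-2/\alpha}$. Given $\Pi$, the variable $u^\top\mathbf X$ is $N(0,1+\zeta V)$. Therefore
$$\|u^\top\mathbf X\|_{L_q}\le\sqrt q\,(1+12\zeta q^{2/\alpha-1})^{1/2}\qquad(q\ge1).$$
For $\zeta=1/4$, the law lies in $\mathcal P_{\psi_\alpha}$. For $\alpha=1$ and $\zeta=1/(4q)$, it lies in $\mathcal P_{L_q}$.

*Completion of the proofs of Theorems 3–5.* If $rd\le n$, (S.9) gives the lower bound of Theorem 5. If $rd>n$, then $1/(nrd)<1/n^2$, and Example 2 gives it instead. Taking $\alpha=2$ and adding the bounds from Examples 1 and 2 proves Theorem 3. Taking $\alpha=1$ with $\zeta=1/(4q)$, together with Example 2, proves the lower bound of Theorem 4.

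For the last claim of Theorem 5, note that $\mathcal P_{\psi_1}$ is contained in $\mathcal P_{L_q}$ with $\kappa\sqrt q$ in place of $\kappa$. Apply Theorem 4 with $q=\max(4,8/\eta)$, for which $n^{4/q-2}\le1/(n\sqrt\ell)$. $\square$

Finally, each distribution used for Theorem 3 is a mixture of centered normal laws with covariances at most $3I/2$, and has $\Sigma\succeq3I/4$. In Example 3 this holds because $V\le d/r=2$ when $\alpha=2$. Hence $E\exp(u^\top\Sigma^{-1/2}\mathbf X)\le\exp(\|u\|^2)$ for all $u$, as stated in Remark 1.
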